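\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\ts}{{\theta^\star}}
\newcommand{\RAFA}{\texttt{RAFA}}

\title{Reason for Future, Switch at Random:\\
Sharp Regret Bounds for LLM Agents without Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

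\begin{document}
\maketitle

\begin{abstract}
An agent built on a large language model (LLM) can learn a model of its environment in context and plan in that model. Liu et al.\ (2023) bound the Bayesian regret of one such agent, \RAFA, with leading term $(\kappa+1)(1-\gamma)^{-2}\sqrt{IT}$, assuming regularity and concentrability. Here $T$ counts interactions, $I$ is the information they provide, $\gamma$ is the discount factor, and $\kappa$ is the concentrability coefficient. We show that if the agent replans at random times, regularity is unnecessary and the leading term falls to $\widetilde O((\kappa+1)(1-\gamma)^{-3/2}\sqrt{IT})$. A lower bound for all agents matches this term within a factor $\sqrt{\log T}$. The key idea is that regret is a supermartingale between replanning times, so it cannot concentrate on the few steps of high variance. We then remove concentrability as well. With $A$ actions, arbitrary states, and only an entropy bound on the prior, the optimal exponent of $T$ is $\max\{1/2,\log A/\log(A/\gamma)\}$, and posterior sampling attains it.
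\end{abstract}

\tableofcontents

\section{Introduction}

An LLM that is prompted with past interactions can predict the outcome of an action, and a planner can use these predictions as a model. The framework ``reason for future, act for now'' (\RAFA) of \citet{rafa} analyzes this design in a discounted Bayesian Markov decision process (MDP). Let $H=1/(1-\gamma)$, let $L$ bound the value functions, and let $\eps$ be the planning error. If the LLM predicts as the posterior does, their main theorem bounds the Bayesian regret by
\begin{equation}\label{eq:old}
O\bigl((\kappa+1)HL\sqrt{IT}+\eps HT+HLI\bigr).
\end{equation}
For bounded rewards, $L$ is in general of order $H$.

This result rests on two assumptions about the environment. \emph{Regularity} says that, while the posterior entropy falls by at most $\log2$, the information gain of each state-action pair falls by at most a factor $4\eta$. The constant in \eqref{eq:old} depends on $\eta$. \emph{Concentrability} says that the prediction error along the optimal policy is, in a mean-square sense, at most $\kappa$ times the error at the pair being played. We ask whether these assumptions are needed and whether the rate is right.

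Two obstacles arise. First, the agent plans with an outdated posterior, and regularity is what relates its errors to the information actually gained. Second, the usual way to save a factor $\sqrt L$ is to note that the one-step variance of a value function is $O(L)$ on average. That is not enough here. Concentrability is also an average, so all of its weight could fall on rare steps with variance of order $L^2$.

We overcome both obstacles by changing one line of \RAFA: a coin flip decides when to replan. Our contributions are as follows.
\textbf{(a)} We remove regularity, weaken concentrability, and replace $HL$ by $H\sqrt L$ in the leading term, up to a factor $\sqrt{\log T}$ (Theorem~\ref{thm:main}).
\textbf{(b)} We prove a lower bound that matches the new term jointly in $\kappa,H,L,I,T$, up to that factor (Theorem~\ref{thm:lower}).
\textbf{(c)} We determine the minimax regret, up to logarithms, when both assumptions are dropped (Theorems~\ref{thm:ps} and~\ref{thm:pslower}). We also show that the two $\kappa$-free bounds stated by \citet{rafa} cannot hold in their stated generality (Proposition~\ref{prop:counter}).

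\subsection{Literature}

\paragraph{Reasoning and Acting with LLM.}
The closest work is \citet{rafa}, whose setting and regret we adopt. Table~\ref{tab} compares the results. \citet{ag} implement posterior sampling with LLMs. \citet{racer} bound the regret of such an agent by belief error, planning error, and a posterior disagreement term whose rate is left to the application.

\begin{table}[h]
\centering\small
\begin{tabular}{l|cccc}
\toprule
& Regularity & Concentrability & Leading term & Lower bound\\
\midrule
\citet{rafa} & needed & needed & $(\kappa+1)H^2\sqrt{\eta IT}$ & none\\
Theorem~\ref{thm:main} & not needed & weaker form & $(\kappa+1)H^{3/2}\sqrt{IT}$ & Theorem~\ref{thm:lower}\\
Theorem~\ref{thm:ps} & not needed & not needed & $C_{A,\gamma}I^{1-\alpha}T^{\alpha}$ & Theorem~\ref{thm:pslower}\\
\bottomrule
\end{tabular}
\caption{Regret for $L\asymp H$, omitting logarithms. The exponent $\alpha$ is given in \eqref{eq:alpha}.}\label{tab}
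\end{table}

\paragraph{Reinforcement Learning (RL) under a Bayesian Framework.}
Bounding regret by information is due to \citet{rvr}; see \citet{lu} for MDPs. Our Lemma~\ref{lem:dec} is a trajectory version of the decoupling arguments of \citet{rvr}, \citet{dec}, and \citet{neu}. Replanning at geometric times is taken from \citet{xu}, who analyze tabular MDPs. The algorithm in Theorem~\ref{thm:ps}(i) is theirs, and the guarantee is new.

\paragraph{Optimal Dependence on the Horizon.}
The exponent $3/2$ is known for discounted tabular MDPs \citep{he} and linear mixture MDPs \citep{zgs}; see \citet{zamir} for variance-dependent tabular bounds. \citet{goo} prove minimax rates for episodic posterior sampling in these two classes under arbitrary priors. Those bounds involve the number of states or a dimension and require explicit exploration. Theorem~\ref{thm:main} concerns greedy planning in an arbitrary model class. Its proof borrows the total-variance argument \citep{lh,azar}, a mean-variance inequality of the kind used by \citet{wang}, the Hellinger process (\citealp{js}; see also \citealp{lwz}), and a summation by parts from martingale $H^1$--BMO duality \citep{garsia}. We prove the forms that we need. The new step is a bound on the variance \emph{weighted by the regret}.

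\paragraph{Arbitrary State Spaces.}
\citet{lhs} give sample complexity nearly linear in the number of candidate models. Trees show that logarithmic dependence on this number can cost a factor exponential in the horizon \citep{kal}. For open-loop planning, \citet{olop} find a change of rate at $A\gamma^2=1$. Our threshold is $A\gamma=1$, because an online agent also pays for its experiments.

\subsection{Notations}
We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. The squared Hellinger distance is $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le \mathrm{KL}(P\|Q)$, and $\mathrm{TV}\in[0,1]$ is total variation. Logarithms are natural. Spaces are standard Borel, and optimal policies and planners are assumed to exist and be measurable.

\section{LLM Agents in Bayesian MDPs}

\paragraph{Interaction Protocol.}
A parameter $\ts$ is drawn from a prior $\mu_0$, independently of the initial state $s_0$. At step $t$, the agent selects a stationary deterministic policy $\pi_t$, possibly at random, and plays $a_t=\pi_t(s_t)$. It observes $\xi_t=(r_t,s_{t+1})\sim P_\ts(\cdot|s_t,a_t)$. Rewards are scaled so that $|r_t|\le1$. The memory buffer $\cD_t$ holds $s_0$ and the first $t$ transitions.

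\paragraph{Value Function.}
For a distribution $\mu$ over parameters, let $P_\mu=\int P_\theta\,\mu(d\theta)$, and identify $\theta$ with its point mass. The Bellman operator of the MDP with kernel $P_\mu$ is
\[
B_\mu V(s,a)=\E_{(r,s')\sim P_\mu(\cdot|s,a)}[r+\gamma V(s')].
\]
The value of $\pi$ in that MDP is $V^\pi_\mu$. Let $\pi^\star$ and $V^\star$ be the optimal policy and value under $\ts$. Let $\nu^\star(\cdot|s)=(1-\gamma)\sum_{j\ge0}\gamma^j\mathbb P(s_j\in\cdot\mid s_0=s,\pi^\star,\ts)$.

\paragraph{Posterior and Information Gain.}
Let $\cF_t$ be generated by $\cD_t$ and the agent's randomness up to the choice of $\pi_t$. The posterior $\mu_t$ given $\cF_t$ depends only on $\cD_t$. Hence
\begin{equation}\label{eq:chain}
I:=I(\ts;\cD_T)=\sum_{t<T}I(\ts;\xi_t\mid\cF_t).
\end{equation}
This is the expected entropy reduction, written $\E[H_0-H_T]$ by \citet{rafa}. For a discrete prior it is at most the entropy of $\mu_0$. We assume $I<\infty$.

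\paragraph{Sample Efficiency.}
The Bayesian regret is
\[
\Reg=\sum_{t<T}\E g_t,\qquad g_t=V^\star(s_t)-V_\ts^{\pi_t}(s_t)\ge0.
\]

\section{Algorithm}

\begin{algorithm}[h]
\caption{\RAFA\ with random switching.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input}: An LLM, a planner $\mathtt{PL}^\eps$, and a continuation probability $\lambda$ (by default $\lambda=\gamma$).
\FOR{$t=0,1,\ldots$}
\STATE Set $c_t=1$ if $t=0$. Otherwise draw an independent $c_t\sim\mathrm{Bernoulli}(1-\lambda)$.
\STATE If $c_t=1$, set $(\pi_t,V_t)\leftarrow\mathtt{PL}^\eps(P_{\mathtt{LLM}(\cD_t)})$. Otherwise keep $(\pi_{t-1},V_{t-1})$.
\STATE Play $a_t=\pi_t(s_t)$ and append the transition to the buffer.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Switching.}
Here $P_{\mathtt{LLM}(\cD)}$ is the kernel that the LLM predicts when prompted with $\cD$. The theoretical version of \RAFA\ switches when the posterior entropy has fallen by more than $\log2$. Algorithm~\ref{alg} differs from it only in this condition. It computes no entropy and does not need $T$, $I$, or $\kappa$. Let $0=t_0<\dots<t_{K-1}<T$ be the switching times and put $t_K=T$. Epoch $k$ consists of the steps $t_k\le t<t_{k+1}$.

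\paragraph{Posterior Sampling Variant.}
In this variant, Line 4 draws a fresh $\theta'\sim\mu_t$ and calls $\mathtt{PL}^\eps(P_{\theta'})$. It uses a posterior sampling mechanism, as does the corresponding variant of \citet{rafa}.

\section{Theoretical Analysis}

Section~\ref{sec:plan} lists the requirements on the planner and the LLM. Section~\ref{sec:main} states the improved bound and its optimality. Section~\ref{sec:explore} treats the problem without concentrability.

\subsection{Planning Optimality and Posterior Alignment}\label{sec:plan}

Both requirements are inherited from \citet{rafa}.

\begin{definition}[$\eps$-Optimal Planner]\label{def:plan}
Let $0\le\eps\le1$. Given $P_\mu$, the planner $\mathtt{PL}^\eps$ returns a policy $\pi$ and a bounded function $V$ such that, for all $(s,a)$,
\[
|V(s)-B_\mu V(s,\pi(s))|\le\eps,\qquad B_\mu V(s,a)\le V(s)+\eps.
\]
\end{definition}

Iterating these inequalities gives, for every policy $\pi'$,
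\begin{equation}\label{eq:plan}
V_\mu^{\pi'}\le V+\eps H\le V_\mu^\pi+2\eps H.
\end{equation}
We fix $L\in[1,2H]$ that bounds the absolute value of every $V_\mu^\pi$ and every output $V$ of the planner. The choice $L=2H$ is always valid.

\begin{assumption}[Posterior Alignment]\label{as:align}
$P_{\mathtt{LLM}(\cD_t)}=P_{\mu_t}$ for every $t$.
\end{assumption}

\subsection{Regret Bound without Regularity}\label{sec:main}

For $t$ in epoch $k$, let $\delta_t=(B_\ts-B_{\mu_{t_k}})V_t$ be the prediction error, and define
\[
d_t^\star=\Bigl(\E_{s\sim\nu^\star(\cdot|s_t)}\,\delta_t(s,\pi^\star(s))\Bigr)_+,\qquad
d_t=\E_{\theta'\sim\mu_{t_k}}\bigl|(B_\ts-B_{\theta'})V_t(s_t,a_t)\bigr|.
\]

\begin{assumption}[Weak Concentrability]\label{as:conc}
The ratios $G_t=d_t^\star/d_t$, with $0/0=0$, satisfy $\sum_{t<T}\E G_t^2\le\kappa^2T$.
\end{assumption}

The condition of \citet{rafa}, written as one expectation over the run as it is used in their proof, is
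\begin{equation}\label{eq:oldconc}
\sum_{t<T}\E\biggl[\frac{\E_{s\sim\nu^\star(\cdot|s_t)}\,\delta_t(s,\pi^\star(s))^2}{\delta_t(s_t,a_t)^2}\biggr]\le\kappa^2T.
\end{equation}
By Jensen's inequality in both numerator and denominator, \eqref{eq:oldconc} implies Assumption~\ref{as:conc} with the same $\kappa$. In both papers the condition refers to the run of the algorithm being analyzed, so the smallest valid $\kappa$ can depend on the switching rule.

\begin{theorem}[Bayesian Regret]\label{thm:main}
Let $\Lambda=\min\{L,\log(eT)\}$. Under Assumptions~\ref{as:align} and~\ref{as:conc}, for every prior and every $T$, Algorithm~\ref{alg} with $\lambda=\gamma$ satisfies
\[
\Reg\lesssim(\kappa\sqrt\Lambda+1)\,H\sqrt{LIT}
+L\bigl((\kappa+1)H^2I\bigr)^{2/3}T^{1/3}+\eps HT+HL.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

The first term dominates the second once $T\ge L^3H^2I$. It improves the leading term of \eqref{eq:old} by a factor $\sqrt{L/\Lambda}$. The theorem also implies, for \emph{every} $T$,
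\[
\Reg\lesssim(\kappa+1)HL\sqrt{IT}+\eps HT+HL.
\]
Indeed, put $x=H^2I/T$. If $x\le1$, use $\Lambda\le L$ and $x^{2/3}\le x^{1/2}$. If $x>1$, use $\Reg\le2LT$. The additive $HL$ also occurs in the proof of \eqref{eq:old}, though not in its statement. Thus removing regularity costs nothing, not even a logarithm.

The change of switching rule is necessary. Let states, actions, and parameters lie in $\{-1,1\}$, with a uniform prior, reward $s$, and $\E_\theta[s'|s,a]=a\theta/2$. With exact planning, $|\delta_t|$ is positive and constant in $(s,a)$, so \eqref{eq:oldconc} holds with $\kappa=1$ under any switching rule. Theorem~\ref{thm:main} gives regret of order $\sqrt T$ for fixed $\gamma$. The entropy, however, can never fall by more than $\log2$. The original rule therefore keeps its first policy forever and has linear regret.

The next theorem shows that the new leading term is optimal, even under \eqref{eq:oldconc}.

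\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\gamma\ge1/2$ and $2\le L\le2H$. Take integers $n\ge8$, $m\ge1$, and $\tau\ge2nH^2/L$, and put $T=m\tau$. There is a prior of entropy $m\log(2n)$, with values bounded by $L$, such that:
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg}, with an aligned LLM and $\eps=0$, satisfies \eqref{eq:oldconc} with $\kappa^2=48n$ and has $I\le m\log2$;
\item[(ii)] every agent has $\Reg\ge H\sqrt{nLmT}/140$.
\end{enumerate}
In particular, every agent has $\Reg\gtrsim\kappa H\sqrt{LIT}$, with $\kappa$ and $I$ as in (i).
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:lower}.
\end{proof}

\subsection{Exploration without Concentrability}\label{sec:explore}

\citet[Section 5.4]{rafa} state that, under regularity, an optimistic bonus or posterior sampling achieves \eqref{eq:old} with $\kappa$ deleted. Their proofs take a posterior variance of $B_\theta V_t(s,a)$ while the pair $(s,a)$, or the function $V_t$, depends on the parameter being averaged. The following proposition shows that this step cannot be repaired.

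\begin{proposition}\label{prop:counter}
There is an absolute constant $C$ such that, for all integers $d\ge1$ and $T\ge Cd^2$, some Bayesian MDP with $\gamma=1/2$ satisfies regularity with $\eta=1$, and every agent has $I\le d/8$ and $\Reg\gtrsim d\sqrt T$ on it.
\end{proposition}
\begin{proof}
See Appendix~\ref{pf:counter}.
\end{proof}

With $\eps=0$, the stated bounds would give $O(\sqrt{dT})$ here, which is false for large $d$. So some measure of the difficulty of exploration must remain. We show that the number of actions is enough. Suppose that there are $A\ge2$ actions, and define
\begin{equation}\label{eq:alpha}
\alpha=\max\Bigl\{\frac12,\ \frac{\log A}{\log(A/\gamma)}\Bigr\}\in[1/2,1).
\end{equation}

\begin{theorem}[Regret without Regularity or Concentrability]\label{thm:ps}
There is a constant $C_{A,\gamma}$ such that, for every state space, prior, and $T$, the posterior sampling variant satisfies the following.
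\begin{enumerate}
\item[(i)] If $\lambda=\gamma$, then $\Reg\le C_{A,\gamma}\log^2(eT)\,(I^{1-\alpha}T^\alpha+\eps T+1)$.
\item[(ii)] If $A\gamma<1$ and $\lambda=\gamma\sqrt{A\gamma}$, then $\Reg\le C_{A,\gamma}(\sqrt{IT}+\eps T+1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:ps}.
\end{proof}

\begin{theorem}[Optimality of the Exponent]\label{thm:pslower}
For every $A\ge2$ and $\gamma\in(0,1)$, there are $c,T_0>0$ with the following property. For $T\ge T_0$ and $\log T\le\cE\le T$, there is a finitely supported prior of entropy at most $\cE$, over MDPs with $A$ actions, on which every agent has
\[
\Reg\ge c\,\cE^{1-\alpha}T^\alpha/\log T.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:pslower}.
\end{proof}

Since $I\le\cE$, the minimax Bayesian regret over priors of entropy at most $\cE$ is $\widetilde\Theta(\cE^{1-\alpha}T^\alpha)$ in this range. In particular, entropy alone guarantees regret $\widetilde O(\sqrt{\cE T})$ if and only if $A\gamma\le1$.

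\section{Conclusions}

With random switching, \RAFA\ needs no regularity assumption and attains the optimal horizon exponent $3/2$. Without concentrability, the optimal exponent of $T$ is given by \eqref{eq:alpha}. We do not know whether the factor $\sqrt\Lambda$ or the $T^{1/3}$ term in Theorem~\ref{thm:main} is necessary. Our upper bounds assume exact alignment or exact posterior sampling, and we leave approximate versions open.

\appendix

\section{Main Proofs}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

A \emph{rollout} $(\mu,\pi,s,M)$ draws $\theta\sim\mu$ and follows $\pi$ in the model $\theta$ from $s_0=s$. Within a rollout we write $x_j=(s_j,\pi(s_j))$ and
\[
\cG_j=\sigma(\theta,\xi_{<j}),\qquad \iota_j=I(\theta;\xi_j\mid\xi_{<j}),\qquad J=\sum_{j<M}\gamma^j\iota_j.
\]
Call $V$ \emph{consistent} if $|V|\le L$ and $|V(s')-B_\mu V(s',\pi(s'))|\le\eps$ for all $s'$. For such a $V$, put $d_j=\E_{\theta'\sim\mu}|(B_\theta-B_{\theta'})V(x_j)|$. The following two lemmas take the place of regularity. They are proved in Appendix~\ref{app:missing}.

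\begin{lemma}[Error of an Outdated Posterior]\label{lem:err}
For every rollout and consistent $V$, there are nonnegative $\cG_j$-measurable variables $u_j,v_j,z_j$ such that:
\begin{enumerate}
\item[(i)] $d_j\le2\sqrt{v_ju_j}+Lz_j$;
\item[(ii)] $\sum_{j<M}\gamma^j\E u_j\le24J$ and $\sum_{j<M}\gamma^j\E z_j\le192HJ$;
\item[(iii)] $v_j\le4L^2$, and $\sum_{j=l}^{M-1}\gamma^{j-l}\E[v_j|\cG_l]\le78HL$ for all $l<M$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Policy Evaluation]\label{lem:eval}
Let $\phi(x)=\sqrt{HLx}+L(Hx)^{2/3}$. For every rollout, consistent $V$, and $l<M$, with $\mu^{(l)}$ the posterior given $\xi_{<l}$,
\[
\E|V(s_l)-V_\theta^\pi(s_l)|+\E|V^\pi_{\mu^{(l)}}(s_l)-V_\theta^\pi(s_l)|
\lesssim\eps H+L\gamma^{M-l}+\phi(\gamma^{-l}J).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $T<H$, then $\Reg\le2HL$. So assume $T\ge H$, which gives $\E K\le2T/H$. Define
\[
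Y=H\sqrt{LIT}+L(H^2I)^{2/3}T^{1/3}+\eps HT+HL.
\]
Given $\cF_{t_k}$, epoch $k$ is the rollout $(\mu_{t_k},\pi_{t_k},s_{t_k},T-t_k)$ stopped by independent coins. Its step $j<T-t_k$ is reached with probability $\gamma^j$, and $V_{t_k}$ is consistent by Assumption~\ref{as:align}. Let $J_k$ be the quantity $J$ of this rollout. By \eqref{eq:chain} and H\"older's inequality,
\begin{equation}\label{eq:J}
\E\sum_kJ_k=I,\qquad \E\sum_kJ_k^\beta\le(\E K)^{1-\beta}I^\beta\quad(0<\beta<1).
\end{equation}
Applying Lemma~\ref{lem:err} in each epoch defines $u_t,v_t,z_t$ along the run. They satisfy
\begin{equation}\label{eq:budget}
\sum_{t<T}\E u_t\lesssim I,\qquad \sum_{t<T}\E z_t\lesssim HI.
\end{equation}
Moreover, given $(\ts,\cF_t)$, the expected sum of the $v$'s from step $t$ to the end of its epoch is at most $78HL$.

\paragraph{Step 1: Evaluation errors.}
Let
\[
e_t=|V_t(s_t)-V_\ts^{\pi_t}(s_t)|,\qquad e_t'=|V_{\mu_t}^{\pi_t}(s_t)-V_\ts^{\pi_t}(s_t)|.
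\]
We have $\sum_l\gamma^l\phi(\gamma^{-l}J)\le\sum_l\gamma^{l/3}\phi(J)\le3H\phi(J)$, and \eqref{eq:J} gives $H\,\E\sum_k\phi(J_k)\lesssim Y$. Also $\sum_{t<T}\gamma^{T-t}\le H$ and $\E\sum_k\gamma^{T-t_k}\le2$. Summing Lemma~\ref{lem:eval} over all steps, and separately over the first steps of epochs, yields
\begin{equation}\label{eq:e}
\sum_{t<T}\E(e_t+e_t')+H\,\E\sum_ke_{t_k}\lesssim Y.
\end{equation}

\paragraph{Step 2: Regret at switching times.}
Suppose $\gamma\ge1/2$. For $t\ge1$, the coin $c_t$ is independent of $(\ts,\cD_t,\pi_{t-1})$, and $\pi_t=\pi_{t-1}$ when $c_t=0$. So for any function $F\ge0$,
\begin{equation}\label{eq:coin}
\E[c_tF(\ts,\cD_t,\pi_{t-1})]=\frac{1-\gamma}{\gamma}\,\E[(1-c_t)F(\ts,\cD_t,\pi_t)]\le\frac2H\,\E F(\ts,\cD_t,\pi_t).
\end{equation}
When $c_t=1$, \eqref{eq:plan} gives $V_{\mu_t}^{\pi_{t-1}}\le V_t+\eps H$. Therefore
\[
g_t\le\bigl(V^\star-V_\ts^{\pi_{t-1}}\bigr)(s_t)+\bigl|V_\ts^{\pi_{t-1}}-V_{\mu_t}^{\pi_{t-1}}\bigr|(s_t)+\eps H+e_t.
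\]
Multiply by $c_t$ and take expectations. By \eqref{eq:coin}, the first two terms contribute at most $(2/H)\E(g_t+e_t')$. Summing over $t$, and using $g_0\le2L$ and \eqref{eq:e}, we obtain
\begin{equation}\label{eq:switch}
H\,\E\sum_kg_{t_k}\lesssim\Reg+Y.
\end{equation}

\paragraph{Step 3: Variance weighted by regret.}
We claim that
\begin{equation}\label{eq:W}
W:=\sum_{t<T}\E[g_tv_t]\lesssim L\Lambda(\Reg+Y).
\end{equation}
The bound $W\le4L^2\Reg$ proves this if $\Lambda=L$. It also covers $\gamma<1/2$, since then $L\le4$. So let $\gamma\ge1/2$ and $\Lambda=\log(eT)$.

For any policy $\pi$, the Bellman equations give
\begin{equation}\label{eq:super}
(V^\star-V_\ts^\pi)(s)\ge\gamma\,\E_{s'\sim P_\ts(\cdot|s,\pi(s))}(V^\star-V_\ts^\pi)(s').
\end{equation}
Fix an epoch $k$ and condition on $(\ts,\cF_{t_k})$. The epoch survives each step with probability at most $\gamma$. Hence $X_j=g_{t_k+j}\one\{t_k+j<t_{k+1}\}$ is a supermartingale with values in $[0,2L]$, for the filtration generated by $\ts$ and $\cF_{t_k+j}$. Put $X_j^*=\max_{l\le j}X_l$ and $X_{-1}^*=0$. The maximal inequality $\mathbb P(X_\infty^*\ge y)\le g_{t_k}/y$, integrated over $2L/T\le y\le2L$, gives
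\[
\E X_\infty^*\le2L/T+g_{t_k}\log T.
\]
Bounding $X_j$ by $X_j^*$ and summing by parts,
\[
\sum_{t=t_k}^{t_{k+1}-1}g_tv_t\le\sum_{j\ge0}(X_j^*-X_{j-1}^*)\sum_{t=t_k+j}^{t_{k+1}-1}v_t.
\]
The $j$-th increment is nonnegative and is determined by $(\ts,\cF_{t_k+j})$. The inner sum has conditional expectation at most $78HL$. Thus the right-hand side has expectation at most $78HL\,\E X_\infty^*$. Summing over epochs,
\[
W\lesssim L^2+HL\log T\cdot\E\sum_kg_{t_k}.
\]
Since $L\le Y$, \eqref{eq:switch} now gives \eqref{eq:W}.

\paragraph{Step 4: Conclusion.}
Definition~\ref{def:plan} implies, for every $s$,
\[
(V^\star-V_t)(s)\le\delta_t(s,\pi^\star(s))+\eps+\gamma\,\E_{s'\sim P_\ts(\cdot|s,\pi^\star(s))}(V^\star-V_t)(s').
\]
Iterating gives $(V^\star-V_t)(s_t)\le Hd_t^\star+\eps H$. Almost surely $d_t^\star=G_td_t$, so Lemma~\ref{lem:err}(i) yields
\[
g_t\le2HG_t\sqrt{v_tu_t}+HLG_tz_t+(\eps H+e_t).
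\]
For nonnegative numbers, $g\le a+b+c$ implies
\[
g\le\min(g,a)+\min(g,b)+c\le g^{1/3}a^{2/3}+g^{1/3}b^{2/3}+c.
\]
Using $g_t\le2L$ in the second term, we get
\[
g_t\lesssim(H^2G_t^2)^{1/3}(g_tv_t)^{1/3}u_t^{1/3}+L(H^2G_t^2)^{1/3}z_t^{2/3}+\eps H+e_t.
\]
Sum over $t$, take expectations, and apply H\"older's inequality. Assumption~\ref{as:conc}, \eqref{eq:budget}, \eqref{eq:e}, and \eqref{eq:W} give
\[
\Reg\lesssim\bigl(\kappa H\sqrt{\Lambda LIT}\bigr)^{2/3}(\Reg+Y)^{1/3}+L(\kappa H^2I)^{2/3}T^{1/3}+Y.
\]
By Young's inequality, the first term with its constant is at most $(\Reg+Y)/2+C\kappa H\sqrt{\Lambda LIT}$. Since $\Reg$ is finite, rearranging proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

The construction combines the hidden arm of \citet{auer} with a slow two-state chain, as in \citet{joa}. We add a default action and a hidden sign to enforce \eqref{eq:oldconc}.

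\begin{proof}
Put $p=2/L\in[1/H,1]$ and $\Delta^2=n/(96p\tau)$. The condition on $\tau$ gives $\Delta\le1/(9pH)\le1/9$ and $T\ge8H$. Split the first $T$ steps into $m$ blocks of length $\tau$. Block $b$ has a uniform sign $\zeta_b$ and a uniform arm $j_b\in\{1,\dots,n\}$, all independent. The actions are $0,\dots,n$. For $t$ in block $b$, let
\[
f_\theta(t,a)=\Delta\bigl(\zeta_b/\sqrt n+\one\{a=0\}+2\cdot\one\{a=j_b\}\bigr),
\]
and let $f_\theta(t,a)=0$ for $t\ge T$. Thus $|f_\theta|\le3\Delta\le1/3$. The state is $(t,y)$ with $y\in\{-1,1\}$, starting at $(0,1)$, and the reward is $y$. At each step $t$ increases by one, and $y$ flips with probability $p(1-yf_\theta(t,a))/2\in[p/3,2p/3]$.

For two values $f,f'\in[-1/3,1/3]$, the transition laws have likelihood ratio at most $2$ and satisfy
\begin{equation}\label{eq:chi}
\mathrm{KL}\le\chi^2\le3p(f-f')^2.
\end{equation}
Every $P_\mu$ has the same form, with $f_\mu=\E_{\theta\sim\mu}f_\theta$. Let $\beta=1/(1-\gamma+\gamma p)\in[1/(2p),1/p]$ and $\omega=\gamma p\beta\in[1/4,1]$. The next value of $y$ has mean $(1-p)y+pf_\mu$, so
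\begin{equation}\label{eq:val}
V_\mu^\pi(t,y)=\beta y+\omega\sum_{t'\ge t}\gamma^{t'-t}\,\E^\pi f_\mu(t',a_{t'}).
\end{equation}
Hence $|V_\mu^\pi|\le1/p+3\Delta H\le L$. An optimal policy maximizes $f_\mu(t,\cdot)$, and its value is $\beta y$ plus a function of $t$.

\paragraph{Part (i).}
While only action $0$ has been played, each $j_b$ remains uniform, so $f_\mu(t,0)-f_\mu(t,a)=\Delta(1-2/n)>0$ for $a\ne0$ and $t<T$. By induction, the algorithm plays only action $0$. Its data depend only on the signs, so $I\le m\log2$. The switching times are independent of the data.

We have $\delta_t=\omega(f_\ts-f_{\mu_{t_k}})$, which is at most $6\omega\Delta$ in absolute value. For $t$ in block $b$, let $\rho$ be the likelihood ratio of $\zeta_b$ against $-\zeta_b$ on $\cD_{t_k}$. The wrong sign has posterior probability $1/(1+\rho)$, so
\[
|\delta_t(s_t,0)|=\frac{2\omega\Delta}{\sqrt n\,(1+\rho)}.
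\]
The ratio in \eqref{eq:oldconc} is therefore at most $9n(1+\rho)^2$. Now $\rho$ is a product of at most $\tau$ one-step ratios $q\le2$. Given the past, each satisfies
\[
\E_{\rm true}\,q^2=\E_{\rm wrong}\,q^3=1+3\chi^2+\E_{\rm wrong}(q-1)^3\le1+4\chi^2\le1+48p\Delta^2/n,
\]
by \eqref{eq:chi}. Thus $\E\rho^2\le e^{1/2}$, and the expected ratio is at most $9n(2+2e^{1/2})\le48n$.

\paragraph{Part (ii).}
Fix an agent and a block $b$, and condition on all parameters except $j_b$. Let $\mathbb P_j$ be the law of the run, including the agent's randomness, when $j_b=j$. Let $\mathbb P_0$ be its law when the term $2\cdot\one\{a=j_b\}$ is deleted in this block. The chain rule and \eqref{eq:chi} give
\[
\frac1n\sum_{j=1}^n\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{12p\Delta^2\tau}{n}=\frac18.
\]
By Pinsker's and Jensen's inequalities, the average total variation is at most $1/4$. So for any $t'\ge t$ in block $b$,
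\[
\mathbb P\bigl(j_b\in\{\pi_t(t',1),\pi_t(t',-1)\}\bigr)\le2/n+1/4\le1/2.
\]
Every action other than $j_b$ lowers $f_\ts$ by at least $\Delta$. By \eqref{eq:val},
\[
\Reg\ge\frac{\omega\Delta}2\sum_{t\le t'<T}\gamma^{t'-t}\ge\frac\Delta8H(T-H)\ge\frac{\Delta HT}{10}\ge\frac{H\sqrt{nLmT}}{140}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ps}}\label{pf:ps}

Fix $\mu$, an initial state, and a map $\theta\mapsto\pi_\theta$. Let $\mathbb P_\theta^{\pi,m}$ be the law of the first $m$ transitions under $(\theta,\pi)$, and let $\overline{\mathbb P}^{\pi,m}=\int\mathbb P_\theta^{\pi,m}\mu(d\theta)$. For independent $\theta,\theta'\sim\mu$, define
\[
i_m=\E\,\mathrm{KL}\bigl(\mathbb P_\theta^{\pi_{\theta'},m}\,\big\|\,\overline{\mathbb P}^{\pi_{\theta'},m}\bigr).
\]
This is the information gained by following $\pi_{\theta'}$ for $m$ steps. The next lemma is proved in Appendix~\ref{app:missing}.

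\begin{lemma}[Decoupling]\label{lem:dec}
$\E\,\mathrm{TV}\bigl(\mathbb P_\theta^{\pi_\theta,m},\overline{\mathbb P}^{\pi_\theta,m}\bigr)\le2\sqrt{A^mi_m}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ps}]
Condition on the history at the start of an epoch, before $\theta'$ is drawn. Let $\mu$ be the posterior, $s$ the state, $M$ the remaining time, and $\pi_\theta$ the planner's policy for $P_\theta$. Write $\theta=\ts$. The information of the epoch is $J=\sum_{j<M}\lambda^j(i_{j+1}-i_j)$. The increments are nonnegative, so
\begin{equation}\label{eq:iJ}
i_{j+1}\le\lambda^{-j}J\qquad(j<M).
\end{equation}
The relations \eqref{eq:J} hold as before.

Let $\bar g_j$ be the expectation of $(V^\star-V_\theta^{\pi_{\theta'}})(s_j)$ along the unstopped rollout. By \eqref{eq:super}, $\gamma^j\bar g_j\le\bar g_0$. The expected regret of the epoch is $\sum_{j<M}\lambda^j\bar g_j$. By \eqref{eq:plan},
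\[
\bar g_0\le2\eps H+\E\bigl[V_\theta^{\pi_\theta}(s)-V_\theta^{\pi_{\theta'}}(s)\bigr].
\]
Exchange $\theta$ and $\theta'$ in the last term and average over $\theta'$. The $j$-th reward is then compared under $\mathbb P_\theta^{\pi_\theta,j+1}$ and $\overline{\mathbb P}^{\pi_\theta,j+1}$. Lemma~\ref{lem:dec} gives
\begin{equation}\label{eq:g0}
\bar g_0\le2\eps H+4\sum_{j\ge0}\gamma^j\min\bigl\{1,\sqrt{A^{j+1}i_{j+1}}\bigr\}.
\end{equation}

\paragraph{Part (i).}
By \eqref{eq:alpha}, $\min\{1,\sqrt x\}\le x^{1-\alpha}$ and $\gamma^\alpha A^{1-\alpha}\le1$. So by \eqref{eq:iJ}, the $j$-th summand in \eqref{eq:g0}, for $j<M$, is at most
\[
(\gamma^\alpha A^{1-\alpha})^j(AJ)^{1-\alpha}\le(AJ)^{1-\alpha}.
\]
Let $m=\lceil H\log(eT)\rceil$, so that $\gamma^m\le1/T$. Bounding the summands with $j\ge\min(m,M)$ by $\gamma^j$, we get
\[
\bar g_0\le2\eps H+4m(AJ)^{1-\alpha}+4H(1/T+\gamma^M).
\]
Since $\bar g_j\le2H$, the expected regret of the epoch is at most $m\bar g_0+2H^2/T$. Sum over epochs, using $K\le T$, $\sum_k\gamma^{T-t_k}\le H$, and \eqref{eq:J}.

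\paragraph{Part (ii).}
Now the $j$-th summand, for $j<M$, is at most $(A\gamma)^{j/4}\sqrt{AJ}$. Hence $\bar g_0\le C_{A,\gamma}(\eps+\sqrt J+\gamma^M)$. The expected regret of the epoch is at most $\sum_j(\lambda/\gamma)^j\bar g_0=\bar g_0/(1-\sqrt{A\gamma})$. Sum over epochs as in part (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pslower}}\label{pf:pslower}

\begin{proof}
Let $m=\lfloor\cE/\log T\rfloor\ge\cE/(2\log T)$ and $\tau=\lfloor T/m\rfloor\ge\max\{T/(2m),\lfloor\log T\rfloor\}$. Include the time in the state, and use $m$ blocks of length $\tau$ with independent parameters. All rewards not specified below are zero.

\paragraph{Case $A\gamma\le1$.}
Block $b$ has a uniform sign $\zeta_b$, so the entropy is $m\log2\le\cE$. Put $\Delta=1/(4\sqrt\tau)$. Rewards are $\pm1$, with mean $\zeta_b\Delta$ for the first action and $-\zeta_b\Delta$ for the others. Over the block, the KL divergence between the two signs is at most $5\tau\Delta^2<1/2$. By Pinsker's inequality, each action played is suboptimal with probability at least $1/4$, and it then costs $2\Delta$. Thus $\Reg\ge m\sqrt\tau/8\gtrsim\sqrt{\cE T/\log T}$.

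\paragraph{Case $A\gamma>1$.}
Let $n$ be the largest integer with $(n+1)\lceil(A/\gamma)^n\rceil\le\tau$. For large $T_0$ we have $n\ge1$. Put $N=A^n$ and $Q=\lceil(A/\gamma)^n\rceil$. Each block begins with $Q$ cycles of length $n+1$. In a cycle, the agent first walks from the root of an $A$-ary tree of depth $n$ to a leaf. There the first action \emph{opens} the leaf, and all other actions pay zero. Opening pays $1$ at the block's hidden leaf and $-1$ elsewhere. The agent then returns to the root. The hidden leaf is uniform, so the entropy is $m\log N\le m\log T\le\cE$.

Actions in one cycle do not affect later cycles. Hence opening a wrong leaf gives $g_t\ge1$. Also, $g_t\ge\gamma^n$ at the start of a cycle unless $\pi_t$ leads to the hidden leaf.

Fix a block, the earlier hidden leaves, and the agent's randomness. Consider the \emph{null run}, in which every opened leaf pays $-1$. The real run agrees with it until the hidden leaf is opened. There are two possibilities.
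\begin{itemize}
\item The null run opens at least $\lfloor N/2\rfloor$ distinct leaves. With probability at least $1/2$, the first $\lfloor N/2\rfloor$ of them are all wrong. The expected regret is at least $\lfloor N/2\rfloor/2\ge N/6$.
\item It opens fewer. Fix a cycle. With probability at least $1/2$, the hidden leaf is neither opened in the null run nor the destination of that run's policy at the start of this cycle. The expected regret is at least $Q\gamma^n/2\ge N/2$.
\end{itemize}
Thus $\Reg\ge mN/6$. Since $n\le\log_2T$ and $n$ is maximal, $(A/\gamma)^n\ge c'\tau/\log T$ for some $c'>0$ depending only on $(A,\gamma)$. Finally $N=(A/\gamma)^{n\alpha}$, so
\[
\Reg\ge\frac m6\Bigl(\frac{c'T}{2m\log T}\Bigr)^{\alpha}\ge\frac{c\,\cE^{1-\alpha}T^\alpha}{\log T}.\qedhere
\]
\end{proof}

\section{Missing Proofs in Appendix~\ref{app:main}}\label{app:missing}

\subsection{Proof of Lemma~\ref{lem:err}}

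\begin{proof}
Let $\theta'\sim\mu$ be independent of the rollout. Define
\[
h_j=h\bigl(P_\theta(\cdot|x_j),P_{\theta'}(\cdot|x_j)\bigr),\qquad Z_j=\sum_{l\le j}h_l^2,
\]
\[
u_j=\E_{\theta'}\bigl[h_j^2\one\{Z_j\le1\}\bigr],\qquad w_j=\E_{\theta'}\min\{1,Z_j\}.
\]
The variables $u_j,w_j$ are $\cG_j$-measurable, $w_j$ is nondecreasing in $j$, and
\begin{equation}\label{eq:uw}
\sum_{l\le j}u_l\le w_j\le1,\qquad u_j+\mathbb P_{\theta'}(Z_j>1)\le w_j.
\end{equation}
Let $\sigma_j^2=\mathrm{Var}(r_j+\gamma V(s_{j+1})\mid\cG_j)\le4L^2$ and $\chi_j=\one\{w_j\le1/H\}$. Set
\[
v_j=\chi_j\sigma_j^2,\qquad z_j=6w_j+2Hu_j.
\]

\paragraph{Part (i).}
For densities $p,q$ we have $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. Integrate this against $f-\E_Pf$, where $|f|\le2L$. By Cauchy--Schwarz,
\[
|\E_Qf-\E_Pf|\le2\sqrt{\mathrm{Var}_Pf}\;h(P,Q)+4Lh^2(P,Q).
\]
Use this with $f=r+\gamma V(s')$ on $\{Z_j\le1\}$, and use the trivial bound $4L$ elsewhere. Jensen's inequality and \eqref{eq:uw} give
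\begin{equation}\label{eq:d}
d_j\le2\sigma_j\sqrt{u_j}+4Lw_j.
\end{equation}
This proves (i) when $\chi_j=1$. When $\chi_j=0$, use also
\[
2\sigma_j\sqrt{u_j}\le4L\sqrt{u_j}\le2L(Hu_j+1/H)\le2L(Hu_j+w_j).
\]

\paragraph{Part (ii).}
Fix $\theta,\theta'$ and $j$. Let $\mathsf h$ be the Hellinger distance between the laws of $\xi_{\le j}$ under the two parameters. Let $\rho_l$ be the density of the absolutely continuous part of $P_{\theta'}(\cdot|x_l)$ with respect to $P_\theta(\cdot|x_l)$, and let $U=\prod_{l\le j}\sqrt{\rho_l(\xi_l)}$. Under $\theta$ we have $\E U=1-\mathsf h^2/2$ and $\E U^2\le1$, so $\E(1-U)^2\le\mathsf h^2$.

The $l$-th factor of $U$ has conditional mean $1-h_l^2/2\le e^{-h_l^2/2}$. Therefore $\E[Ue^{Z_j/2}]\le1$, which implies $\E[UZ_j]\le2(1-\E U)=\mathsf h^2$. It follows that
\[
\E\min\{1,Z_j\}\le2\E[UZ_j]+\mathbb P(U<1/2)\le6\mathsf h^2.
\]
Now average over $\theta,\theta'$. The triangle inequality through the mixture law, together with $h^2\le\mathrm{KL}$, gives $\E\mathsf h^2\le4I(\theta;\xi_{\le j})$. Hence
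\[
\sum_{l\le j}\E u_l\le\E w_j\le24\sum_{l\le j}\iota_l.
\]
The weights $\gamma^j$ are decreasing, so summation by parts gives $\sum_{j<M}\gamma^j\E u_j\le24J$. Exchanging sums gives $\sum_{j<M}\gamma^j\E w_j\le24HJ$. These imply (ii).

\paragraph{Part (iii).}
Write $V_j=V(s_j)$ and $f=r_j+\gamma V_{j+1}$. Then $\E[f^2|\cG_j]\le\gamma\E[V_{j+1}^2|\cG_j]+3L$. Consistency gives $|\E[f|\cG_j]-V_j|\le1+d_j$, so $\E[f|\cG_j]^2\ge V_j^2-2L(1+d_j)$. Thus
\[
\sigma_j^2\le\gamma\E[V_{j+1}^2|\cG_j]-V_j^2+5L+2Ld_j.
\]
By \eqref{eq:d}, $2Ld_j\le\sigma_j^2/2+8L^2u_j+8L^2w_j$. When $\chi_j=1$, the last term is at most $16L$, because $L\le2H$. Therefore
\[
v_j/2\le\E\bigl[\chi_j(\gamma V_{j+1}^2-V_j^2)\bigm|\cG_j\bigr]+21L+8L^2u_j.
\]
Multiply by $\gamma^{j-l}$, sum over $l\le j<M$, and condition on $\cG_l$. The indicators $\chi_j$ are nonincreasing, so $\sum_j\gamma^{j-l}\chi_j(\gamma V_{j+1}^2-V_j^2)$ telescopes and is at most $L^2$ on every path. With \eqref{eq:uw}, the total is at most $9L^2+21HL\le39HL$.
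\end{proof}

\subsection{Proof of Lemma~\ref{lem:eval}}

\begin{proof}
Let $\psi=|V-V_\theta^\pi|\le2L$ and $x=\gamma^{-l}J$. Consistency gives $\psi(s_j)\le\eps+d_j+\gamma\E[\psi(s_{j+1})|\cG_j]$. Iterate from $l$ to $M-1$, then apply Lemma~\ref{lem:err} and Cauchy--Schwarz:
\[
\E\psi(s_l)\le\eps H+2L\gamma^{M-l}+\sum_{j=l}^{M-1}\gamma^{j-l}\E d_j
\lesssim\eps H+L\gamma^{M-l}+\sqrt{HLx}+HLx.
\]
If $Hx\le1$, then $HLx\le L(Hx)^{2/3}$. If $Hx>1$, then $\psi\le2\phi(x)$ directly. This bounds the first term.

For the second term, condition on $\xi_{<l}$. What remains is the rollout $(\mu^{(l)},\pi,s_l,M-l)$, for which $V_{\mu^{(l)}}^\pi$ is consistent. Its information $J'$ satisfies $\E J'=\sum_{j=l}^{M-1}\gamma^{j-l}\iota_j\le x$. Apply the first bound at step $0$ of this rollout, and use that $\phi$ is concave and increasing.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dec}}

\begin{proof}
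Let $\mathbb Q_\theta$ be the law of $m$ transitions under uniformly random actions, and let $\mathbb Q=\int\mathbb Q_\theta\,\mu(d\theta)$. Let $f_\theta$ be the density of the absolutely continuous part of $\mathbb Q_\theta$ with respect to $\mathbb Q$. Let $\one_\pi$ indicate that all actions of a trajectory agree with $\pi$. Then $\mathbb P_\theta^{\pi,m}=A^m\one_\pi\mathbb Q_\theta$ and $\overline{\mathbb P}^{\pi,m}=A^m\one_\pi\mathbb Q$.

Put $q=\E_\theta\one_{\pi_\theta}$, a function of the trajectory. Since $\mathrm{KL}\ge h^2$ and $\theta'$ is independent of $\theta$,
\[
i_m\ge A^m\,\E\int q\,(1-\sqrt{f_\theta})^2\,d\mathbb Q.
\]
Using $(1-f)_+\le2|1-\sqrt f|$ and Cauchy--Schwarz, the expected total variation is
\begin{align*}
A^m\,\E\int\one_{\pi_\theta}(1-f_\theta)_+\,d\mathbb Q
&\le2A^m\Bigl(\E\int_{q>0}\frac{\one_{\pi_\theta}}q\,d\mathbb Q\Bigr)^{1/2}
\Bigl(\E\int q\,(1-\sqrt{f_\theta})^2\,d\mathbb Q\Bigr)^{1/2}\\
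&\le2\sqrt{A^mi_m}.
\end{align*}
Here the set $\{q=0\}$ contributes nothing, and the first parenthesis is at most $1$.
\end{proof}

\section{Linear Special Case}\label{pf:counter}

We embed the Gaussian linear bandit of \citet{rt} in an MDP with bounded deterministic rewards.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
States are real numbers and actions are unit vectors in $\mathbb R^d$. The reward is $\operatorname{sign}(s)$, and $s'\sim\mathcal N(a^\top\theta,1)$. The prior is $\mathcal N(0,\sigma^2\mathrm{Id})$ with $\sigma^2=d/(4T)$. The posterior is Gaussian, with mean $\hat\theta_t$ and covariance $\Sigma_t$, where $\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+a_ta_t^\top$.

\paragraph{Verification of Regularity.}
The information gain of $(s,a)$ at time $t$ is $\frac12\log(1+a^\top\Sigma_ta)\le\sigma^2/2$. Hence $I\le d/8$. Suppose that $t<t'$ and the entropy falls by at most $\log2$ between these times. Then $\det\Sigma_t\le4\det\Sigma_{t'}$. Together with $\Sigma_{t'}\preceq\Sigma_t$, this gives $\Sigma_t\preceq4\Sigma_{t'}$. Since $\log(1+4x)\le4\log(1+x)$, regularity holds with $\eta=1$.

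The constant $L=4$ bounds $|r+V(s)|$. It does so even when the planner adds the bonus of \citet{rafa}, which is $\sqrt2L$ times the square root of the information gain. That bonus is at most $L\sigma\le1/2$ for large $C$, so $|V|\le3$.

\paragraph{Regret Bound.}
Let $F(x)=\E\operatorname{sign}(x+Z)$ for a standard normal $Z$. Then $F$ is increasing and $|F(x)-\sqrt{2/\pi}\,x|\le|x|^3$. The optimal value is $\operatorname{sign}(s)$ plus a constant, so
\[
g_t\ge\tfrac12\bigl(F(\|\ts\|_2)-F(a_t^\top\ts)\bigr).
\]
Each observation lowers $\operatorname{tr}\Sigma_t$ by $\|\Sigma_ta_t\|_2^2/(1+a_t^\top\Sigma_ta_t)\le\sigma^4$. Therefore
\[
\E[a_t^\top\ts]\le\bigl(\E\|\hat\theta_t\|_2^2\bigr)^{1/2}=\bigl(\E\operatorname{tr}(\Sigma_0-\Sigma_t)\bigr)^{1/2}\le\sigma^2\sqrt T=\tfrac12\sigma\sqrt d.
\]
On the other hand, $\E\|\ts\|_2\ge\E\|\ts\|_1/\sqrt d=\sqrt{2/\pi}\,\sigma\sqrt d$, and $\E\|\ts\|_2^3\lesssim(\sigma\sqrt d)^3$. As $\sqrt{2/\pi}>1/2$, there are absolute constants $c_1,c_2>0$ with
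\[
\E g_t\ge c_1\sigma\sqrt d-c_2(\sigma\sqrt d)^3.
\]
Finally, $\sigma\sqrt d=d/(2\sqrt T)\le1/(2\sqrt C)$. For large $C$, summing over $t$ gives $\Reg\gtrsim d\sqrt T$.
\end{proof}

\end{document}
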